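# Deterministic Linear-time Algorithms for $n$-Tuple Statistical Problems in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates, $N$-body potentials and their higher-order analogues are sums, over pairs or $n$-tuples of $N$ points, of products of functions of distances. Tree algorithms compute the pairwise sums in linear time when the data have low intrinsic dimension. We remove both the assumption on the data and the restriction to pairs. For every fixed $n$ and every point set in $\mathbb R^D$, we compute the $n$-tuple sums at all points to relative error $\epsilon$, deterministically, in worst-case time $N(D/\epsilon)^{O(1)}$ after tree construction. For integer inputs the total time is almost linear in the input size $ND$. The result holds for a class of analytic kernels that includes the Coulomb and Cauchy kernels. Every completely monotone kernel outside this class is as hard as the orthogonal vectors problem.

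## 1 Introduction

Let $X$ be a set of $N\ge2$ points in $\mathbb R^D$, with Euclidean distance $d$. Fix $n\ge2$, kernels $K_{ij}=K_{ji}$, and weights $w_2,\dots,w_n:X\to[0,\infty)$. The *all-query $n$-tuple problem* is to compute, for every $q\in X$,

$$
f(q)=\sum_{\substack{x_1=q,\ x_2,\dots,x_n\in X\\ x_1,\dots,x_n\text{ distinct}}}\ \prod_{i\ge2}w_i(x_i)\prod_{i<j}K_{ij}\big(d(x_i,x_j)\big). \tag{1}
$$

For $n=2$ this is kernel summation. The bichromatic version, with queries $\mathcal Q$ and references $\mathcal R$, has $X=\mathcal Q\cup\mathcal R$ and $w_2=\mathbf 1_{\mathcal R}$. Larger $n$ gives multibody potentials, smoothly weighted $n$-point correlations, and weighted subgraph counts in kernel graphs. Direct evaluation takes $O(DN^n)$ time.

**Tree Algorithms.** The fast multipole method [2] and the well-separated pair decomposition [3] treat $n=2$ in fixed dimension. Ram, Lee, March and Gray [1] gave linear bounds, after tree construction, in terms of expansion constants and a degree of bichromaticity. Curtin et al. [4] refined that analysis. The constants in these bounds are exponential in the ambient or intrinsic dimension.

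**High-dimensional Algorithms.** Backurs, Charikar, Indyk and Siminelakis [5] obtained relative error with polynomial dependence on $D$, for $n=2$ and kernels of polynomial variation. Charikar, Kapralov and Waingarten [6] improved the dependence on $\epsilon$ by combining random space partitions with coresets in a feature space. Their method is the closest to ours. Both algorithms are randomized. Deterministic coresets are known for absolute error [7], but they give no relative guarantee where the sum is small.

**Higher-order Problems.** The closing paragraph of [1] points to $n$-tuples as the next target. Tree codes for correlation functions [8] and for the potentials (1) [9] come without near-linear worst-case bounds. Allair and Vigneron [10] find an approximate copy of an $n$-point pattern in near-linear time when the doubling dimension is bounded. Bakshi et al. [11] estimate the total triangle weight of a high-dimensional kernel graph, with a randomized running time that depends on the sizes of the weights.

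**Our Contribution.** We work with *tempered* kernels (Definition 4.1). These include $d^p$ and $(1+d^2/h^2)^p$ for every real $p$, together with their sums and products. All our algorithms are deterministic, and all bounds hold for every point set and every bandwidth $h$.

- **All-query $n$-tuple summation:** After building trees in time $(D/\epsilon)^{O(1)}N\log N$, we compute all the sums (1) to relative error $\epsilon$ in time $(D/\epsilon)^{O(1)}N$ (Theorem 4.3).
- **Almost linear dependence on dimension:** For $\lambda$-bit integer coordinates, with $\lambda\ge\log_2(2ND)$, and any fixed $\eta>0$, the total time is $ND^{1+\eta}(\lambda/\epsilon)^{O(1)}$ (Theorem 4.3).
- **Single queries:** For $n=2$, every query in $\mathbb R^D$ is answered in time $(D/\epsilon)^{O(1)}\log N$ (Theorem 4.1).
- **A dichotomy:** A completely monotone kernel is either tempered or as hard as orthogonal vectors (Theorem 4.4).

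To our knowledge, no deterministic near-linear algorithm with relative error was known in high dimension even for the pairwise Coulomb potential. For $n\ge3$ we know of no randomized one either.

Constants and exponents hidden by $O(\cdot)$ depend only on $n$, on $\eta$, and on the constants $A,a$ of Definition 4.1. We use the real RAM customary for compressed quadtrees [13]. Arithmetic, square roots, floors, binary scaling, finding the first binary digit at which two numbers differ, and evaluating a kernel at a given distance each take unit time.

**Outline.** Section 2 describes the trees. Section 3 gives a deterministic dimension reduction, which is needed only for the bound $ND^{1+\eta}$. Section 4 replaces multipole expansions by small weighted sets of partial tuples and proves the summation theorems. Section 5 concludes.

## 2 Shifted Grid Trees

The trees may be built on a distorted copy of the data. Kernels are always evaluated in the original space.

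**Definition 2.1.** *A **guide** of dimension $m$ and distortion $\Lambda$ is a map $F:\Omega\to\mathbb R^m$, where $X\subseteq\Omega\subseteq\mathbb R^D$, such that*
$$\|F(x)-F(y)\|_\infty\le d(x,y)\le\Lambda\|F(x)-F(y)\|_\infty\qquad(x,y\in\Omega).$$

We use two guides. One is the identity, with $\Omega=\mathbb R^D$, $m=D$ and $\Lambda=\sqrt D$. The other has $\Omega=X$ and is constructed in Section 3.

Let $b\ge16(m+\Lambda)$ be a power of two. Adapting Chan's diagonal shifts [12], we build one tree for each $\tau\in\{1,\dots,b-2\}$. Its *cells* at level $\ell\in\mathbb Z$ are the cubes

$$b^\ell\Big(k+\tfrac{\tau}{b-1}(1,\dots,1)+[0,1)^m\Big),\qquad k\in\mathbb Z^m.$$

The cell of a point $x\in\Omega$ is the one containing $F(x)$. We call $x$ *$\ell$-padded* if the closure of its level-$(\ell-2)$ cell avoids the boundary of its level-$\ell$ cell. Three invariants hold.

- (nesting) Level $\ell$ refines level $\ell+1$, because $b\tau/(b-1)=\tau+\tau/(b-1)$.
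- (covering) Two points in the same level-$\ell$ cell satisfy $d(x,y)\le\Lambda b^\ell$.
- (separation) If $x$ is $\ell$-padded and $y$ is in another level-$\ell$ cell, then $\|F(x)-F(y)\|_\infty\ge b^{\ell-2}$.

For $x\ne y$, let $\ell(x,y)$ be the highest level at which their cells differ. This is finite because the cells containing the origin exhaust $\mathbb R^m$. With $\ell(x,x)=-\infty$, we have

$$\ell(x,z)\le\max\{\ell(x,y),\ell(y,z)\}. \tag{2}$$

Inside any one cell the grids are ordinary dyadic grids, so computing $\ell(x,y)$ takes $O(m)$ time.

**Representations.** Order points by comparing the level-$\ell(x,y)$ cells of $x$ and $y$ lexicographically. Every cell is an interval in this order. Sort $X$, split it between a consecutive pair with the largest value of $\ell$, and recurse. This gives a binary Cartesian tree in $O(mN\log N)$ time.

For a node $v$, let $L(v)$ be its set of points and $\ell(v)$ the level of its split. Leaves have level $-\infty$. Levels do not increase down the tree, and for $x,y\in X$ the value $\ell(x,y)$ is the level of their lowest common ancestor.

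Each occupied cell has a fixed *representative* in $\Omega$. For the identity guide it is the lowest corner. When $\Omega=X$ it is the cell's first point in sorted order. We write $x^{(\ell)}$ for the representative of the level-$\ell$ cell of $x$, and $\rho$ for the time to find it. Thus $\rho=O(D)$ in the first case and $\rho=O(m\log N)$ in the second.

**Structural properties.** A pair $x\neq y$ is *visible* in a tree if both points are $\ell(x,y)$-padded.

**Lemma 2.1.** *(Visibility bound) Every pair of distinct points of $\Omega$ is visible in all but at most $8m$ trees.*

*Proof.* If $x$ is not $\ell$-padded in tree $\tau$, some coordinate of $F(x)$ is within $b^{\ell-2}$ of $b^\ell(\mathbb Z+\tau/(b-1))$. As $\tau$ varies, these sets are disjoint subsets of a lattice of spacing $b^\ell/(b-1)>2b^{\ell-2}$. So for fixed $x$ and $\ell$, padding fails in at most $m$ trees.

Let $b^k\le\|F(x)-F(y)\|_\infty<b^{k+1}$. Discard the at most $8m$ trees in which $x$ or $y$ is not padded at one of the levels $k,\dots,k+3$. In every remaining tree their cells differ at level $k$ and, by separation, agree at level $k+3$. Hence $k\le\ell(x,y)\le k+2$ and the pair is visible. $\square$

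The trees may have depth $N-1$, so we rebalance them in the manner of topology trees [14]. A *region* $U=(v,v')$ is the set $L(v)\setminus L(v')$, where $v'$ is a proper descendant of $v$ or is absent. Its *node set* consists of the nodes in the subtree of $v$ but not in that of $v'$.

**Lemma 2.2.** *(Balance bound) In $O(N\log N)$ time, $X$ can be split recursively into regions, down to single points, with these properties. Each region $U$ with $|U|\ge2$ has at most five parts, each of size at most $|U|/2$. Their node sets are disjoint subsets of the node set of $U$. At most $N/2^k$ regions have size in $[2^k,2^{k+1})$.*

*Proof.* If $v'$ is absent, put $u=v$. Otherwise let $v=v_0,\dots,v_r=v'$ be the path between them, and let $u_i$ be the sibling of $v_i$. Take the least $i$ with $\sum_{j\le i}|L(u_j)|>|U|/2$. Make $(v_0,v_{i-1})$ and $(v_i,v_r)$ parts, and put $u=u_i$.

If $|L(u)|\le|U|/2$, make $L(u)$ a part. Otherwise take the deepest node $z$ in the subtree of $u$ with $|L(z)|>|U|/2$. Use $(u,z)$ and the subtrees of the two children of $z$ as parts. Empty parts are dropped.

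A split costs $O(|U|)$. Regions with sizes in the same interval $[2^k,2^{k+1})$ cannot be nested, so they are disjoint. $\square$

A point $y\in\Omega$ is *inside* $v$ if $y\in L(v)$, or if $\ell(x,y)<\ell(v)$ for some $x\in L(v)$. Otherwise it is *outside* $v$. It is *external* to the region $(v,v')$ if it is outside $v$ or inside $v'$. A data point is inside $v$ exactly when it belongs to $L(v)$, so it is external to $U$ exactly when it is not in $U$.

**Lemma 2.3.** *(Location bound) A point external to a region is external to all its parts. Any point is external to all but at most one part of a region.*

*Proof.* A point inside a node is inside its parent. If $y$ were inside both children of $v$, there would be points $x,x'$, one in each child, with $\ell(x,y),\ell(x',y)<\ell(v)=\ell(x,x')$. This contradicts (2). So the nodes that $y$ is inside form a possibly empty path from the root. The point fails to be external to a region exactly when this path ends in the region's node set. Apply Lemma 2.2. $\square$

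## 3 Runtime Analysis of Dimension Reduction

Derandomized Johnson–Lindenstrauss maps [15] preserve a given list of vectors, and here that list would contain about $N^2$ differences. We can tolerate polylogarithmic distortion, which allows a much faster construction.

The first step combines spill trees [16] with Indyk's alternative between a dense ball and a thin separator [17]. A potential function takes the place of random directions.

**Lemma 3.1.** *Let $Y\subset\mathbb R^G$ have at most $N$ points, and let $r>0$ and $\lambda\ge\log_2(2NG)$. In time $N(G\lambda)^{O(1)}$ one can list subsets of $Y$, each of diameter $O(\lambda^{3/2}r)$, such that any two points within distance $r$ share a subset.*

*Proof.* Take vectors $u_1,\dots,u_M\in\{\pm1\}^G$, with $M=O(G^2)$, whose coordinates are unbiased and four-wise independent for a uniform index $i$ [18]. Then $\mathbb E\langle u_i,z\rangle^2=\|z\|^2$ and $\mathbb E\langle u_i,z\rangle^4\le3\|z\|^4$. The Paley–Zygmund inequality gives

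$$\Pr_i\big[\,|\langle u_i,z\rangle|\ge\|z\|/2\,\big]\ge3/16. \tag{3}$$

Set

$$H=\lceil128\ln N\rceil+1,\qquad J=\log_2(NM)+93H,\qquad\gamma=2r\sqrt J,\qquad R=4H\gamma.$$

Call a set $S$ *tight* if at least $3|S|/4$ of its points lie within $3R$ of its coordinatewise median $c$. For an index $i$, let $\alpha$ and $\beta$ be the $\lceil|S|/128\rceil$-th smallest and largest values of $\langle u_i,\cdot\rangle$ on $S$. Call $i$ *good* if $\beta-\alpha\ge R/2$.

*A set that is not tight has at least $M/64$ good indices.* Suppose some ball $B(p,R)$ contains three quarters of $S$. For each coordinate $j$, at least a quarter of $S$ then lies in this ball and satisfies $|x_j-p_j|\ge|c_j-p_j|$. Summing squares gives $\|c-p\|\le2R$, so $S$ is tight.

In a set that is not tight, more than a quarter of the ordered pairs are therefore farther apart than $R$. By (3), a random pair and a random index have projected distance above $R/2$ with probability at least $3/64$. For an index that is not good, such a pair must have an endpoint projecting outside $[\alpha,\beta]$. That has probability below $2/64$, which proves the claim.

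*Construction.* We build $M$ trees of subsets, one after another and level by level. Each node *owns* some of its points. Each root is $Y$ and owns all of $Y$. Let $\operatorname{load}(x,i)$ count the nodes so far, over all trees, that own $x$ and use index $i$.

- At a tight node $S$, output $S\cap B(c,3R+2r)$. The only child is $S\setminus B(c,3R)$, if nonempty. It inherits the owned points outside $B(c,3R+r)$.
- At any other node, use the good index $i$ that minimizes $\sum_{x\text{ owned}}2^{\operatorname{load}(x,i)}$. The interval $(\alpha,\alpha+R/2)$ contains $H$ disjoint intervals $(\theta-\gamma,\theta+\gamma)$. Choose one containing at most $|S|/H$ projections. The children are $\{x\in S:\langle u_i,x\rangle<\theta+\gamma\}$ and $\{x\in S:\langle u_i,x\rangle>\theta-\gamma\}$. An owned point passes to the first if its projection is at most $\theta$, and to the second otherwise.

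Each child has at most $127/128$ of its parent's points, so a tree has at most $H$ levels. Each level has total size at most $N(1+1/H)^H\le eN$. This gives the time bound. The output sets have diameter at most $6R+4r=O(\lambda^{3/2}r)$.

*Coverage.* Let $\Psi=\sum_{x,i}2^{\operatorname{load}(x,i)}$. A node increases $\Psi$ by at most $64/M$ times the contribution of its owned points. Nodes on one level own disjoint sets. At the end, therefore, $\Psi\le NM(1+64/M)^{MH}\le2^J$, and every load is at most $J$.

Let $d(x,y)\le r$. In any tree, follow the nodes that own $x$. Unless one of them uses an index with $|\langle u_i,x-y\rangle|\ge\gamma$, the point $y$ stays in these nodes until the two are output together. By Chebyshev's inequality there are at most $Mr^2/\gamma^2=M/(4J)$ such indices. They spoil at most $M/4$ of the $M$ trees. $\square$

We turn these subsets into coordinates by ball growing [19] and distances to sets [20]. A related deterministic embedding for sparse graphs appears in [21].

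**Lemma 3.2.** *Let $Y\subset\mathbb Z^G$ have at most $N$ points and diameter at most $2^\lambda$, where $\lambda\ge\log_2(2NG)$ is an integer. In time $N(G\lambda)^{O(1)}$ one can map $Y$ into $\mathbb Z^{O(\lambda^3)}$ so that every distance changes by a factor of at most $\lambda^{O(1)}$.*

*Proof.* Apply Lemma 3.1 at the scales $r=1,2,4,\dots,2^\lambda$. Let $\Gamma=O(\lambda^{3/2})$ be an integer such that the subsets at scale $r$ have diameter at most $\Gamma r$. Join one point of each subset to the others by edges of length $\Gamma r$. The shortest-path metric $d'$ of the resulting graph satisfies $d\le d'\le4\Gamma d$.

At each scale, call two points adjacent if they share a subset, and partition $Y$ into colored clusters as follows. For each new color, all uncolored points start out available. Grow a breadth-first ball through available points until the next layer is no larger than the ball. Make the ball a cluster, make the ball and the layer unavailable, and repeat.

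Each color takes at least half of the uncolored points, so $\lambda$ colors suffice. Balls have at most $\lambda$ layers, so clusters have diameter at most $2\lambda\Gamma r$. Clusters of one color are nonadjacent, hence more than $r$ apart. Each subset need be scanned only once per color.

Number the clusters. For each scale, color, bit position and bit value, let $Z$ be the union of the matching clusters. If $Z$ is nonempty, use $d'(\cdot,Z)$ as a coordinate, computed by Dijkstra's algorithm. Finally append the binary digits of each point's index. There are $O(\lambda^3)$ coordinates, and each differs between $x$ and $y$ by at most $4\Gamma d(x,y)$.

It remains to show that some coordinate differs by at least $d(x,y)/(12\lambda\Gamma)$. If $d(x,y)<3\lambda\Gamma$, an index digit does. Otherwise take the largest scale $r$ with $3\lambda\Gamma r\le d(x,y)$, and let $C$ be the cluster of $x$ at that scale. Then $d(y,C)\ge r$, and at most one other cluster of the same color comes within $r/2$ of $y$. Some $Z$ contains $C$ and omits that cluster. For this $Z$ we have $d'(x,Z)=0$ and $d'(y,Z)>r/2>d(x,y)/(12\lambda\Gamma)$. $\square$

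**Theorem 3.1.** *Let $X\subset\mathbb Z^D$ have coordinates of absolute value at most $2^\lambda$, where $\lambda\ge\log_2(2ND)$. For fixed $\eta\in(0,1]$, a guide on $\Omega=X$ with $m,\Lambda\le\lambda^{O(1)}$ can be computed in time $ND^{1+\eta}\lambda^{O(1)}$.*

*Proof.* Let $c\geq1$ be the exponent in the time bound of Lemma 3.2, and put $Q=\max\{2,\lceil D^{\eta/c}\rceil\}$. Start with $D$ blocks of one coordinate each. In one round, form groups of at most $Q$ blocks. Replace each group by a single block, obtained by applying Lemma 3.2 to the distinct projections of the points onto that group.

Squared distances add over groups, so a round changes every distance by a factor of at most $\lambda^{O(1)}$. After $\lceil c/\eta\rceil$ rounds one block remains. Throughout, diameters are $2^{O(\lambda)}$ and groups have dimension $O(Q\lambda^3)$. Each round thus costs at most $DNQ^c\lambda^{O(1)}=ND^{1+\eta}\lambda^{O(1)}$. Rescaling the last block gives the guide. $\square$

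## 4 Runtime Analysis of Approximate $n$-Tuple Summations

**Definition 4.1.** *A kernel $K(d)=g(d^2)$ is **tempered**, with constants $A\ge1$ and $a\in\mathbb N$, if $g$ is positive on $(0,\infty)$, is holomorphic on $\operatorname{Re}z>0$, and satisfies*

$$|g(z)|\le A\,g(t)\left(\frac{\max\{|z|,t\}}{\min\{\operatorname{Re}z,t\}}\right)^{a}\qquad(t>0,\ \operatorname{Re}z>0). \tag{4}$$

Rescaling the argument preserves $A$ and $a$, so the bandwidth plays no role. Sums and products of tempered kernels are tempered, and $z^p$ and $(1+z)^p$ satisfy (4) with $A=1$ and $a=\lceil|p|\rceil$. Until Section 4.5, all $K_{ij}$ are tempered with the same constants.

**Definition 4.2.** *An output $\hat f(q)$ has **relative error** $\epsilon\in(0,1)$ if $|\hat f(q)-f(q)|\le\epsilon f(q)$.*

Let $b$ be the least power of two above $C(m+\Lambda)/\epsilon$, for a sufficiently large constant $C=C(n,A,a)$. In a given tree, define the *rounded kernel*

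$$
\widetilde K(x,y)=\begin{cases}g\Big(d\big(x^{(\ell-3)},y^{(\ell-3)}\big)^2+b^{2\ell-6}\Big)&\text{if }x,y\text{ are visible and }\ell=\ell(x,y),\\[2pt]0&\text{otherwise, including }x=y.\end{cases}
$$

Extend the weights by zero outside $X$, and put

$$W(x_1,\dots,x_n)=\prod_{i\ge2}w_i(x_i)\prod_{i<j}\widetilde K_{ij}(x_i,x_j),\qquad f_\tau(q)=\sum_{x\in X^{n-1}}W(q,x),$$

where $\tau$ is the index of the tree.

**Lemma 4.1.** *For every $q\in\Omega$, the average of $f_\tau(q)$ over all trees lies within a factor $1\pm\epsilon/4$ of $f(q)$.*

*Proof.* Cauchy's estimate on the circle $|z-t|=t/2$, together with (4), gives $|tg'(t)|\le2\cdot3^aA\,g(t)$. So $\ln K$ is Lipschitz as a function of $\ln d$.

For a visible pair, separation gives $d(x,y)\ge b^{\ell-2}$. By covering, $\widetilde K(x,y)=K(\hat d)$ for some $\hat d$ with
$$|\hat d-d(x,y)|\le(2\Lambda+1)b^{\ell-3}\le3\Lambda\, d(x,y)/b.$$
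Hence $\widetilde K(x,y)=(1+O(\Lambda/b))K(d(x,y))$.

By Lemma 2.1, all pairs in a tuple of distinct points are visible in all but $4n^2m$ trees. In those exceptional trees its weight is zero. Its average weight is therefore $1+O((m+\Lambda)/b)$ times its term in (1). All terms are nonnegative, so the same holds for their sum. $\square$

### 4.1 Summaries Under Relative Error

Fix one tree. We will represent a set of points by a few weighted partial tuples. Using source points in place of expansion coefficients is familiar for $n=2$ [6, 22]. The following property yields relative error for any $n$, because it survives multiplication of kernels.

**Definition 4.3.** *Let $\phi$ map a set $S$ into a real Hilbert space. A function $k:S\to[0,\infty)$ is **$B$-aligned** with $\phi$ if there is a vector $\psi$ such that*
$$k(x)=\langle\phi(x),\psi\rangle\quad\text{and}\quad\|\phi(x)\|\,\|\psi\|\le B\,k(x)\qquad(x\in S).$$

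A product of aligned functions is aligned with the tensor product of their maps, and the constants multiply. The algorithm will use only the inner products $\langle\phi(x),\phi(x')\rangle$. The vectors $\psi$ appear only in the analysis.

**Lemma 4.2.** *For $0<s\le1$ there is a map $\phi$ on the unit ball of $\mathbb R^D$ with*

$$\langle\phi(x),\phi(x')\rangle=\frac{\big(1+\langle x,x'\rangle+\|x\|^2\|x'\|^2\big)^{a+2}}{\|x-x'\|^2+s/2}$$

*such that, for every $g$ as in Definition 4.1 and every $y$ in the ball, the function $x\mapsto g(\|x-y\|^2+s)$ is $O(s^{-2a-1})$-aligned with $\phi$.*

*Proof.* Put $g_0(z)=g(z)/(1+z)^{a+2}$ and $C_0=A\,g(1)(2/s)^a$. On the half-plane $\operatorname{Re}z\ge s/2$, condition (4) gives $|g_0(z)|\le C_0/|1+z|^2$. Cauchy's formula on this half-plane yields, for $t\ge0$,

$$g_0(t+s)=\frac1{2\pi}\int_{\mathbb R}\frac{g_0(s/2+i\xi)}{t+s/2-i\xi}\,d\xi=\int_0^\infty e^{-ut}e^{-us/2}\,\nu(u)\,du,$$

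where $\nu(u)=\operatorname{Re}\frac1{2\pi}\int g_0(s/2+i\xi)e^{iu\xi}\,d\xi$. Note that $|\nu|\le C_0/2$.

The Gaussian factors as $e^{-u\|x-y\|^2}=\langle\gamma_u(x),\gamma_u(y)\rangle$, with unit vectors
$$\gamma_u(x)=e^{-u\|x\|^2}\bigoplus_{j\ge0}\sqrt{(2u)^j/j!}\;x^{\otimes j}.$$
In the space of square-integrable vector functions of $u>0$, define
$$\phi_0(x)=e^{-us/4}\gamma_u(x),\qquad\psi_0(y)=\nu(u)e^{-us/4}\gamma_u(y).$$
Then $\langle\phi_0(x),\psi_0(y)\rangle=g_0(\|x-y\|^2+s)$ and $\|\phi_0(x)\|\|\psi_0(y)\|\le C_0/s$. Also $\langle\phi_0(x),\phi_0(x')\rangle=1/(\|x-x'\|^2+s/2)$.

Next, $1+s+\|x-y\|^2$ is the inner product of $p(x)=(1,x,\|x\|^2)$ with $(1+s+\|y\|^2,-2y,1)$. The product of their norms is below $7$. So $\phi=\phi_0\otimes p^{\otimes(a+2)}$ has the stated inner products, and it factors $g(\|x-y\|^2+s)$ with norm product at most $7^{a+2}C_0/s$.

Finally, (4) gives $g(t)\ge g(1)(s/5)^a/A$ on $[s,5]$. Dividing the two bounds proves the lemma. $\square$

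From now on, $B=O(b^{20a+10})$ is the alignment constant for $s=b^{-10}$.

We summarize two kinds of sets: regions, and complements $X\setminus U$ of regions. The points *external* to $X\setminus U$ are, by definition, the points of $U$.

**Lemma 4.3.** *Let $V$ be a region or the complement of a region. Then $V$ splits into at most six classes, independent of the kernel, with the following property. For each rounded kernel and each class there are at most six maps such that, for every external $y$, the function $\widetilde K(\cdot,y)$ on that class is $B$-aligned with one of them. Classes and inner products can be computed in $O(D+m+\rho)$ time each.*

*Proof.* First consider one node $v$, and fix $x_0\in L(v)$. By (2), every $x$ inside $v$ has $\ell(x,x_0)\le\ell(v)$. Also by (2), for $x$ inside and $y$ outside $v$,
$$\ell(x,y)=\ell(x_0,y)\ge\ell(v).$$
Give each outside point $y$ the *type* $\min\{\ell(x_0,y)-\ell(v),4\}\in\{0,\dots,4\}$.

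If $y$ has type 4, all inside points share their cell at level $\ell(x_0,y)-3$. Hence $\widetilde K(x,y)=\widetilde K(x_0,y)$. As a function of $x$ this is 1-aligned with the constant map $1$. As a function of $y$ it is 1-aligned with the scalar map $\widetilde K(x_0,\cdot)$.

For a type $j\le3$, the level $\ell=\ell(v)+j$ is fixed. All inside points and all outside points of type $j$ lie in the level-$(\ell+1)$ cell of $x_0$. For any such point $x$, the vector $x^*=(x^{(\ell-3)}-x_0)/b^{\ell+2}$ lies in the unit ball, since $\Lambda\le b$. Writing $\chi$ for the indicator of being $\ell$-padded,
$$\widetilde K(x,y)=\chi(x)\chi(y)\,g\Big(b^{2\ell+4}\big(\|x^*-y^*\|^2+b^{-10}\big)\Big).$$
By Lemma 4.2 this is $B$-aligned, in either variable, with $x\mapsto\chi(x)\phi(x^*)$.

We have shown two facts.

1. Five maps on $L(v)$ suffice for all points outside $v$.
2. The set $X\setminus L(v)$ has five classes, on each of which one map suffices for all points inside $v$.

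For a region $(v,v')$, use the classes and maps from fact 2 for $v'$, or a single class if $v'$ is absent. Add to each class the five maps from fact 1 for $v$. The complement of the region is $(X\setminus L(v))\cup L(v')$. There, use fact 2 for $v$ on the first piece and fact 1 for $v'$ on the second. $\square$

**Definition 4.4.** *A **summary** of $V$ with error $E$ is a family of functions $\mu_I:V^I\to[0,\infty)$, one for each $I\subseteq\{2,\dots,n\}$, with $\mu_\emptyset=1$ and the following property. For every assignment $z$ of external points to the positions $\{1,\dots,n\}\setminus I$,*

$$e^{-|I|E}\sum_{x\in V^I}W(x,z)\ \le\ \sum_{x\in V^I}\mu_I(x)W(x,z)\ \le\ e^{|I|E}\sum_{x\in V^I}W(x,z).$$

*Its **size** is the largest support of any $\mu_I$.*

The factor $|I|$ in the exponent prevents errors from adding up across disjoint sets.

**Lemma 4.4.** *(Merge) Let $V$ be a disjoint union of at most five sets $V_j$, and suppose that every point external to $V$ is external to each $V_j$. Summaries of the $V_j$ with size at most $\sigma$ and error at most $E$ give, in $O(\sigma^5)$ time, a summary of $V$ with size $O(\sigma^5)$ and error $E$.*

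*Proof.* For $x\in V^I$ let $I_j=\{i\in I:x_i\in V_j\}$, and set $\mu_I(x)=\prod_j\mu^{(j)}_{I_j}(x_{I_j})$.

Fix one of the at most $5^n$ partitions $(I_j)$ of $I$. Replace the sums over the sets $V_j^{I_j}$ by their weighted versions, one at a time. During the $j$-th replacement all other positions hold points external to $V_j$, and all weights are nonnegative. So that replacement changes the total by a factor within $e^{\pm|I_j|E}$. These factors multiply to $e^{\pm|I|E}$. Now sum over the partitions. $\square$

**Lemma 4.5.** *(Compress) Let $V$ be a region or the complement of a region, and let $0<\delta<1$. A summary of $V$ with size $\sigma$ and error $E$ can be replaced by one with size $O(B^{2n^2}/\delta^2)$ and error $E+\delta$, in time $(D+m+\rho)(\sigma B/\delta)^{O(1)}$.*

*Proof.* Fix $I\ne\emptyset$. Divide the support of $\mu=\mu_I$ into at most $6^n$ pieces according to the classes of the coordinates. We treat each piece $S$ separately.

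A *pattern* $\pi$ selects, for each $i\in I$ and $j\notin I$, one of the maps $\phi^\pi_{ij}$ that Lemma 4.3 provides for $\widetilde K_{ij}$ on the class of $x_i$. There are $P\le6^{n^2}$ patterns. Let $W_I(x)$ be the product of the factors of $W$ that involve only positions in $I$, and define
$$\Phi_\pi(x)=W_I(x)\bigotimes_{i\in I,\ j\notin I}\phi^\pi_{ij}(x_i).$$
For every external assignment $z$, the function $W(\cdot,z)$ on $S$ is $B^{n^2}$-aligned with some $\Phi_\pi$. The factors that involve only $z$ are absorbed into $\psi$.

Put $Z_\pi=\sum_{x\in S}\mu(x)\|\Phi_\pi(x)\|$. Discard patterns with $Z_\pi=0$ and tuples at which every $\Phi_\pi$ vanishes, since neither contributes to any sum. If anything remains, let
$$\Phi=\bigoplus_\pi\frac{\Phi_\pi}{Z_\pi},\qquad Z=\sum_{x\in S}\mu(x)\|\Phi(x)\|\le P,\qquad e(x)=\frac{\Phi(x)}{\|\Phi(x)\|},\qquad\bar e=\frac1Z\sum_{x\in S}\mu(x)\Phi(x).$$

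We now apply the herding argument [7]. Since $\bar e$ is a convex combination of the unit vectors $e(x)$, we can successively choose $y_1,y_2,\ldots\in S$ with
$$\Big\langle e(y_{k+1})-\bar e,\ \sum_{i\le k}\big(e(y_i)-\bar e\big)\Big\rangle\le0.$$
By induction, $\|\sum_{i\le k}(e(y_i)-\bar e)\|^2\le4k$.

Let $\theta=\delta/(2B^{n^2})$ and stop at $k=\lceil4P^2/\theta^2\rceil$. Define $\mu'$ by giving each $y_i$ the weight $Z/(k\|\Phi(y_i)\|)$, adding the weights of repeats. Then $\|\sum(\mu'-\mu)\Phi\|\le2Z/\sqrt k\le\theta$. In particular, $\|\sum(\mu'-\mu)\Phi_\pi\|\le\theta Z_\pi$ for every pattern.

If $\pi$ and $\psi$ witness the alignment of $W(\cdot,z)$, it follows that
$$\Big|\sum_{x\in S}(\mu'-\mu)(x)\,W(x,z)\Big|\le\theta\sum_{x\in S}\mu(x)\|\Phi_\pi(x)\|\|\psi\|\le\frac\delta2\sum_{x\in S}\mu(x)W(x,z).$$
This holds for all external $z$ at once, and $[1-\delta/2,1+\delta/2]\subset[e^{-\delta},e^\delta]$.

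Every step can be carried out from the Gram matrices of the $\Phi_\pi$ on $S$. Their entries are products of $O(1)$ weights, rounded kernel values and inner products from Lemma 4.3. $\square$

Algorithm 1 combines the two operations. Small regions are allowed larger errors, as in the linear-time merge-and-reduce method of Chazelle and Matoušek [23]. We set

$$\delta(U)=\frac{\epsilon}{16n\,(1+\lfloor\log_2|U|\rfloor)^2}.$$

Region sizes at least halve at each split. Along any nested chain of regions, therefore,

$$\sum\delta(U)\le\frac{\epsilon}{8n}. \tag{5}$$

---

**Algorithm 1** Summation in one tree. $\mathrm{In}(U)$ summarizes $U$, and $\mathrm{Out}(U)$ summarizes $X\setminus U$.

**Summarize**$(U)$
1. If $|U|=1$, let $\mathrm{In}(U)$ be the exact summary $\mu_I\equiv1$, and return.
2. Call **Summarize** on the parts $U_1,\dots,U_k$ of $U$.
3. Merge the $\mathrm{In}(U_j)$ and compress with parameter $\delta(U)$ to obtain $\mathrm{In}(U)$.

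**QuerySum**$(U,q)$, for $n=2$
1. If $q$ is external to $U$ or $|U|=1$, return $\sum_x\mu_{\{2\}}(x)W(q,x)$, where $\mu=\mathrm{In}(U)$.
2. Otherwise return the sum of **QuerySum**$(U_j,q)$ over the parts of $U$.

**AllTupleSum**$(U)$, where $\mathrm{Out}(X)$ is the exact summary of the empty set
1. If $U=\{q\}$, output $\sum_x\mu_{\{2,\dots,n\}}(x)W(q,x)$, where $\mu=\mathrm{Out}(U)$, and return.
2. For each part $U_j$, merge $\mathrm{Out}(U)$ with the $\mathrm{In}(U_i)$ for $i\ne j$. Compress with parameter $\delta(U_j)$ to obtain $\mathrm{Out}(U_j)$.
3. Call **AllTupleSum** on each part.

In every tree, run **Summarize**$(X)$ first. The estimate $\hat f(q)$ is the average over all trees of the results of **QuerySum**$(X,q)$ or **AllTupleSum**$(X)$.

---

**Lemma 4.6.** *Every $\mathrm{In}(U)$ has error at most $\epsilon/(8n)$, and every $\mathrm{Out}(U)$ has error at most $\epsilon/(4n)$. Computing them all takes time $N(D+\rho)b^{O(1)}$.*

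*Proof.* The merges in **Summarize** satisfy the hypothesis of Lemma 4.4 by Lemma 2.3. Those in **AllTupleSum** satisfy it because points of $U_j$ are external to $X\setminus U$ and to the other parts.

Merging takes the maximum of the errors, and compression adds $\delta$. So the error of $\mathrm{In}(U)$ is bounded by a sum (5). The error of $\mathrm{Out}(U)$ is at most $\epsilon/(8n)$ plus the sum of $\delta$ over $U$ and its ancestors. This proves the error bounds.

Suppose $2^k\le|U|<2^{k+1}$. We have $B=b^{O(1)}$ and $m,1/\epsilon\le b$. Hence every summary handled at $U$ has size $(b(k+1))^{O(1)}$, and the work at $U$ is $(D+\rho)(b(k+1))^{O(1)}$. By Lemma 2.2 the total is
$$(D+\rho)\,b^{O(1)}\sum_{k\ge0}\frac N{2^k}(k+1)^{O(1)}=N(D+\rho)\,b^{O(1)}.\qquad\square$$

### 4.2 Single-Query Kernel Summations

**Theorem 4.1.** *Let $K$ be tempered, and let $X\subset\mathbb R^D$ carry nonnegative weights $w$. In deterministic time $(D/\epsilon)^{O(1)}N\log N$ one can build a structure of size $(D/\epsilon)^{O(1)}N$ with the following property. For every $q\in\mathbb R^D$, it returns $\sum_{x\ne q}w(x)K(d(q,x))$ with relative error $\epsilon$ in time $(D/\epsilon)^{O(1)}\log N$.*

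*Proof.* Use the identity guide, so that $b=O(D/\epsilon)$. The construction bounds follow from Section 2 and Lemma 4.6.

The regions at which **QuerySum** stops partition $X$. Each is either a single point or a region to which $q$ is external. The result is therefore within a factor $e^{\pm\epsilon/4}$ of $f_\tau(q)$, and Lemma 4.1 gives relative error $\epsilon$.

By Lemma 2.3 the recursion visits $O(\log N)$ regions. To test externality, first find a point $p\in X$ minimizing $\ell(p,q)$ by binary search. By (2), $q$ is inside $v$ exactly when $p\in L(v)$ and either $p=q$ or $\ell(p,q)<\ell(v)$. So each test takes constant time.

During construction, compress a copy of each finished $\mathrm{In}(U)$ once more, with $\delta=\epsilon/16$, and use these copies for queries. This stays within the time bound and the factor $e^{\pm\epsilon/4}$ above. The copies have size $b^{O(1)}$, which gives the query time. $\square$

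### 4.3 All-Query $n$-Tuple Summations

**Theorem 4.2.** *For every $q\in X$, the estimate computed by **AllTupleSum** satisfies $|\hat f(q)-f(q)|\le\epsilon f(q)$.*

*Proof.* Since $W$ vanishes on tuples with a repeated point, $f_\tau(q)$ is a sum over $(X\setminus\{q\})^{n-1}$. The point $q$ is external to $X\setminus\{q\}$. By Lemma 4.6, the output in tree $\tau$ is within a factor $e^{\pm\epsilon/4}$ of $f_\tau(q)$. Lemma 4.1 then places $\hat f(q)$ between $(1-\epsilon/4)e^{-\epsilon/4}f(q)$ and $(1+\epsilon/4)e^{\epsilon/4}f(q)$. $\square$

**Theorem 4.3.** *Fix $n\ge2$ and constants $A,a$. For any $N$ points in $\mathbb R^D$, any nonnegative weights and any kernels tempered with these constants, all $N$ sums (1) can be computed deterministically with relative error $\epsilon$ within the following bounds.*

*(a) The trees and regions take time $(D/\epsilon)^{O(1)}N\log N$ to build, and do not depend on the particular weights or kernels. The summation then takes time*
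$$(D/\epsilon)^{O(1)}\,N.$$

*(b) If the coordinates are integers of absolute value at most $2^\lambda$, with $\lambda\ge\log_2(2ND)$, then for each fixed $\eta>0$ the total time, including all preprocessing, is*
$$N\,D^{1+\eta}\,(\lambda/\epsilon)^{O(1)}.$$

*Proof.* Correctness is Theorem 4.2. Building the $b-2$ trees and their regions costs $O(bmN\log N)$. By Lemma 4.6, the summaries of all trees cost $N(D+\rho)b^{O(1)}$. Each output is a sum over a summary of size $b^{O(1)}$, so the outputs fit within the same bound.

For (a), use the identity guide. Then $b=O(D/\epsilon)$ and $\rho=O(D)$.

For (b), assume $\eta\le1$ and use the guide of Theorem 3.1. Then $b=\lambda^{O(1)}/\epsilon$ and $\rho=\lambda^{O(1)}$, so everything after the guide takes time $ND(\lambda/\epsilon)^{O(1)}$. $\square$

### 4.4 $N$-body Simulation

Definition 4.1 allows a singularity at zero, so potentials need no separate treatment.

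**Corollary 4.1.** *Within either bound of Theorem 4.3, one can compute with relative error $\epsilon$, at every particle:*

- *the Coulomb potential $\sum_{x\ne q}w(x)/d(q,x)$, for nonnegative masses $w$;*
- *any $n$-body potential with interaction $\prod_{i<j}d(x_i,x_j)^{-p_{ij}}$, for fixed $n$ and fixed real exponents $p_{ij}$.*

*For signed weights, the error is at most $\epsilon$ times the sum obtained from their absolute values.*

*Proof.* Powers of the distance are tempered. For signed weights, split each $w_i$ into its positive and negative parts and combine the $2^{n-1}$ resulting sums. $\square$

### 4.5 Kernels with Faster Decay

A function $g$ is *completely monotone* if $g(t)=\int_0^\infty e^{-ut}\,d\nu(u)$ for a nonnegative measure $\nu$. By Schoenberg's theorem [24], every continuous radial kernel that is positive definite in all dimensions has the form $g(d^2)$ for such a $g$.

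The *orthogonal vectors* problem asks whether two sets of $N$ vectors in $\{0,1\}^k$ contain an orthogonal pair with one vector from each set. The reduction below is of the kind used in [25, 26].

**Theorem 4.4.** *Let $g\not\equiv0$ be completely monotone.*

*(a) If $\sup_tg(t)/g(2t)<\infty$, then $g(d^2)$ is tempered.*

*(b) Otherwise, for every $N$ and $k$ there is a bandwidth $h$, depending only on $g,N,k$, with the following property. Orthogonal vectors reduces in $O(Nk)$ time to one all-query summation with $n=2$, kernel $g(d^2/h^2)$ and relative error $1/2$, on $2N$ points of $\{-1,0,1\}^{3k}$.*

*Proof.* (a) The integral is holomorphic on $\operatorname{Re}z>0$, and $|g(z)|\le g(\operatorname{Re}z)$. If the supremum is $C$, monotonicity gives $g(\operatorname{Re}z)\le C\,g(t)\max\{1,t/\operatorname{Re}z\}^{\log_2C}$. This implies (4).

(b) Since $(1+1/k)^k\ge2$, the ratio $g(t)/g((1+1/k)t)$ is also unbounded. Choose $t$ where it exceeds $4N$, and put $h^2=2k/t$.

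Map each vector $x$ of the first set to the query $(x,\mathbf 1-x,0)$. Map each vector $y$ of the second set to the reference $(-y,0,\mathbf 1-y)$. Their squared distance is $2k+2\langle x,y\rangle$. A query with an orthogonal partner has sum at least $g(t)$, and every other query has sum below $g(t)/4$. Relative error $1/2$ distinguishes the two cases. $\square$

Consequently, extending Theorem 4.3(b) to all bandwidths of any further completely monotone kernel, such as the Gaussian, would solve orthogonal vectors in $N(k\log N)^{O(1)}$ operations, with the bandwidth given as advice. By Williams's reduction [27], satisfiability of CNF formulas on $v$ variables would then take $2^{v/2}$ operations in the same model, up to polynomial factors.

## 5 Conclusions

Earlier linear-time bounds for tree summation required low intrinsic dimension, and earlier high-dimensional algorithms with relative error required randomness. For tempered kernels on Euclidean data neither is needed, and $n$-tuples have the same dependence on $N$ as pairs. This settles, for products of such kernels, the linear-time question for $n$-tuples suggested in [1].

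The results are asymptotic. The exponents of $1/\epsilon$, and of $D$ or $\lambda$, are large and grow with $n$ and $a$. For $n=2$, the randomized methods [5, 6] have much better dependence on $\epsilon$. Our theorems also do not cover exact counts with sharp distance bins. Reducing the exponents, and obtaining deterministic bounds for non-analytic kernels of polynomial variation, remain open.
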